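# Random Initialization Suffices for Learning a Single Neuron with Adversarial Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arbitrarily small amount of adversarial label noise can create bad local minima in the $L_2^2$-loss of a neuron $x\mapsto\sigma(w\cdot x)$, even under Gaussian marginals. Known constant-factor learners for steep sigmoids therefore modify the objective, by a regularizer tuned to the noise level or by data augmentation. We ask whether the adversary can make the unmodified, randomly initialized dynamics *reach* such a minimum. For Gaussian marginals in dimension $d\ge4$, the following hold with probability $1-2^{-\Omega(d)}$.

- For sigmoidal activations and arbitrary binary labels, gradient flow from a Gaussian initialization of **any** variance achieves loss $O(\mathrm{opt})$.
- For smooth monotone activations of bounded kurtosis and arbitrary real labels, gradient flow on the sphere achieves loss $O(\mathrm{opt})$, with a constant independent of the steepness of the activation. Plain projected SGD achieves $O(\mathrm{opt})+\epsilon$ in polynomial time.

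The second statement is false for $d=2,3$. Both become false if a single Gaussian coordinate is replaced by a Laplace coordinate. The proof shows that the noise has little effect on a well-spread family of trajectories, and for that reason cannot concentrate the family.

## 1 Introduction

### 1.1 Background and Motivation

The most direct way to fit a neuron is to draw random weights and follow the gradient of the square loss. We study this procedure when the labels are chosen by an adversary who knows everything except the initial weights.

**Definition 1.1 (Free and Spherical Flows).** Let $(x,y)\in\mathbb R^d\times\mathbb R$ be random with $\mathbf E y^2<\infty$, and set $F(w)=\frac12\mathbf E[(\sigma(w\cdot x)-y)^2]$. The *free flow* is $\dot w=-\nabla F(w)$, with benchmark $\mathrm{opt}=\inf_{\mathbb R^d}F$. The *spherical flow* is the gradient flow of $F$ restricted to $\mathbb S^{d-1}$, with benchmark $\mathrm{opt}_{\mathbb S}=\min_{\mathbb S^{d-1}}F$.

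Training on a sphere of radius $r$ corresponds to the activation $\sigma_r(t)=\sigma(rt)$.

Diakonikolas, Kontonis, Tzamos and Zarifis [DKTZ22] exhibited a sigmoidal activation, Gaussian inputs and labels with $\mathrm{opt}=O(\epsilon)$ for which $F$ has a local minimum of norm $1/\epsilon$ and loss at least $1/2$. They removed such minima by adding a penalty $\Theta(\epsilon^3)\|w\|^2$. Their example leaves open whether a bad minimum can attract many trajectories. A trap at radius $r$ costs the adversary only $O(1/r)$, so for large $r$ it can afford traps on an arbitrarily fine net of directions. It can also use noise to steer trajectories toward them.

**Related Prior Work.** Gradient methods for a neuron without adversarial noise are analyzed in [YS20, Wu22, You26]. With adversarial noise, the bounds of [FCG20] for unmodified gradient descent on a sigmoid deteriorate with the norm of the weights. For ReLUs with moderate bias, [ATV23] obtain a constant factor with constant probability over a random start. ReLU-like activations are also treated in [DKTZ22] and, through a convex surrogate, in [WZDD23].

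For steep bounded activations, the known guarantees adjust the objective. Besides the penalty of [DKTZ22], the halfspace learner of [DKTZ20] uses a sigmoid whose width is matched to the noise level. The learner of [ZWDD25] achieves an absolute constant factor for all monotone Lipschitz activations under Gaussian marginals. It works on the sphere from a warm start, and adds Gaussian noise to the examples on a decreasing schedule. Explicit smoothing is also used to escape shallow minima in [JLGJ18].

On specially designed finite data sets, a neuron has exponentially many local minima [AHW95], and a random start lies in a bad basin with overwhelming probability [SS16]. This suggests the following question.

> *Under Gaussian marginals, can adversarial labels trap randomly initialized gradient flow on the unmodified loss?*

### 1.2 Our Results

An activation is *smooth* if it is $C^3$ and its first three derivatives are bounded.

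**Learning Sigmoidal Activations.** We first consider a smooth version of the class in [DKTZ22].

**Definition 1.2 (Sigmoidal Activations).** A smooth non-decreasing $\sigma$ is *sigmoidal* if $\sigma(\pm\infty)=\pm1$, $\sigma'>0$ on $[-1,1]$, and $\sigma',\sigma''$ decay exponentially.

Examples are $\tanh$, the error function, and the logistic function after an affine change of the labels.

**Theorem 1.3 (Informal: No Regularizer Is Needed).** For Gaussian marginals in dimension $d\ge4$, a sigmoidal activation and binary labels, the free flow from $\mathcal N(0,s_0^2I)$ achieves loss $O(\mathrm{opt})$ with probability $1-2^{-\Omega(d)}$, uniformly in $s_0>0$.

As $s_0\to\infty$, the landscape seen by the flow tends to that of the zero-one loss. The guarantee does not deteriorate in this limit.

**Learning Monotone Activations.** On the sphere we can allow real labels and many more activations. Let $Z\sim\mathcal N(0,1)$.

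**Definition 1.4 (Balanced Activations).** A smooth, non-decreasing, non-constant $\sigma$ is *$B$-balanced* if $\|\sigma(Z)-\mathbf E\sigma(Z)\|_4\le B\,\|\sigma(Z)-\mathbf E\sigma(Z)\|_2$.

If $\sigma$ is sigmoidal, or is a smooth ReLU-like function such as softplus, then
$$\|\sigma(rZ)-\sigma(0)\|_4\lesssim\sigma(r)-\sigma(-r)\lesssim\mathbf{Var}[\sigma(rZ)]^{1/2}.$$
Thus all the rescalings $\sigma_r$ are $B$-balanced for one $B$.

**Theorem 1.5 (Informal: No Augmentation Is Needed).** For Gaussian marginals in dimension $d\ge4$, a $B$-balanced activation and real labels, the spherical flow from a uniform start achieves loss $O_B(\mathrm{opt}_{\mathbb S})$ with probability $1-2^{-\Omega(d)}$. Projected SGD does the same in polynomial time, up to an additive error and a small additional failure probability.

We also give a version with an absolute constant and no kurtosis assumption. It uses a warm start of the kind required in [ZWDD25], and a single random perturbation of that start replaces their augmentation schedule.

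Constant-factor learnability of these classes was already known. The contribution here is that the unmodified dynamics achieve it, although their landscape has bad minima. We do not improve the known sample complexities, and we prove a polynomial bound for SGD only on the sphere.

**Limits of Random Initialization.** Proposition 3.1 shows that dimension four is the exact threshold in Theorem 1.5. It also shows that Theorem 1.3 fails for real labels. Finally, both theorems fail for an isotropic log-concave marginal, where the loss can be $\Omega(\mathrm{opt}^{2/3})$. So at large initialization, the regularizer of [DKTZ22] cannot be dropped in the full generality of that paper. We do not settle Theorem 1.3 for $d=3$.

**Techniques.** Suppose that the trajectories are at angle $\theta$ from the target and have bounded density relative to the uniform measure at that scale. We show that the noise then has a small gradient and a small Hessian on average. The first bound lets the trajectories advance. The second, through Liouville's formula, keeps their density bounded.

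The averaging step is a $TT^*$ argument. It is related to the smoothing property of the hemispherical transform [Rub99] and to sampling by random equators [KR11]. Integrating derivatives of a vector field along a flow of bounded compression is an idea from DiPerna–Lions theory; see [CD08].

## 2 Preliminaries

**Basic Notation.** On the sphere, $\nabla$ and $\nabla^2$ are the Riemannian gradient and Hessian. Matrices carry the operator norm. We write $\theta(u,v)$ for the angle between two vectors. The symbols $c,C,\lesssim,\gtrsim,\asymp$ denote or hide positive constants. Their dependence is stated in each argument, and they never depend on $d$ unless we say so.

**Spherical Notation.** Let $\nu$ be the uniform probability measure on $\mathbb S^{d-1}$. Given a unit target $u^*$, write $u=u^*\cos\theta+\omega\sin\theta$, where $\omega\perp u^*$ is a unit vector. Then $d\nu=c_d\sin^{d-2}\theta\,d\theta\,d\omega$, where $d\omega$ is the uniform probability measure and $c_d\ge1/\pi$. We use two standard facts:
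$$\nu\{\sin\theta\le t\}\le t^{d-1},\qquad \nu\{\theta\le t\}/t^{d-1}\ \text{ is non-increasing on }(0,\pi].\tag{1}$$

**Gaussian Notation.** Unless stated otherwise, $x\sim\mathcal N(0,I_d)$. If $f$ has orthonormal Hermite coefficients $a_k$, then $\mathbf E[f(u\cdot x)f(v\cdot x)]=\sum_ka_k^2(u\cdot v)^k$ for unit $u,v$. With $\theta=\theta(u,v)$, the *noiseless loss* is
$$L_f(\theta)=\tfrac12\mathbf E[(f(u\cdot x)-f(v\cdot x))^2]=\sum_ka_k^2(1-\cos^k\theta).$$
In particular,
$$L_f(t)\gtrsim\sum_ka_k^2\min(1,kt^2)\qquad(0<t\le1).\tag{2}$$

For non-decreasing $f,\tilde f$, each smooth or equal to $\mathrm{sign}$, Plackett's identity for the bivariate normal distribution gives
$$-\frac{d}{d\theta}\mathbf E[f(u\cdot x)\tilde f(v\cdot x)]=\frac1{2\pi}\iint e^{-\Psi}\,df(a)\,d\tilde f(b),\qquad
\Psi=\frac{(a+b)^2}{8\cos^2(\theta/2)}+\frac{(a-b)^2}{8\sin^2(\theta/2)}.\tag{3}$$
Hence $L_f'\le2/\pi$ when $|f|\le1$.

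## 3 The Landscape of the $L_2^2$-Loss

We begin with what the adversary can do. The first item is a variant of the example in [DKTZ22]. The proofs are in Appendix A.

**Proposition 3.1 (Instances That Trap the Flow).** Let $\sigma=\tanh$, let $\epsilon>0$ be sufficiently small, and let the marginal be Gaussian in items 1–3.

1. *(Known start.)* For each unit $u_0$, there are binary labels with $\mathrm{opt}\le\epsilon$ such that the free flow from $ru_0$ has $F\gtrsim1$ at all times, whenever $r\ge C/\epsilon$.
2. *(Real labels.)* For $d\ge2$, there are labels in $[-1,1]$ with $\mathrm{opt}\le\epsilon$ such that the free flow from $ru_0$, $u_0\sim\nu$, has $F\gtrsim1$ at all times with probability tending to $1$ as $r\to\infty$.
3. *(Low dimension.)* Let $d\in\{2,3\}$ and $\theta_1\in(0,\pi/2)$. For the activation $\sigma_r$ with $r$ large, there are real labels with $\mathrm{opt}_{\mathbb S}\le\epsilon$ such that the spherical flow has $F\gtrsim\theta_1$ at all times, from every start outside a cap of radius $\theta_1$.
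4. *(Log-concave marginal.)* Let $d\ge3$, and replace $x_2$ by an independent unit-variance Laplace variable. There are binary labels such that, for all large $r$, $F(re_1)\le\epsilon$ and the following holds with probability at least $1/5$ over $u_0\sim\nu$. Both the free flow from $ru_0$ and the spherical flow of $\sigma_r$ from $u_0$ have loss at least $c(d)\epsilon^{2/3}$ at all times.

### 3.1 The Noiseless Gradient

The next lemma implies $L(\theta)\lesssim\theta L'(\theta)$. A small-angle inequality of this type, stated for Hermite tails, appears in [ZWDD25].

**Lemma 3.2 (Regularity of the Noiseless Loss).** Let $\sigma$ be smooth, non-decreasing and non-constant, and let $L=L_\sigma$.

(a) If $\sigma$ is $B$-balanced, $\mathbf{Var}[\sigma(Z)]=1$ and $\delta\in(0,1)$, then on $(0,\pi-\delta]$, with $C=C(B,\delta)$,
$$\theta/C\le L'\le C,\qquad -CL'\le L''\le CL'/\theta .$$

(b) If $\sigma'$ vanishes outside $[-M,M]$, where $M\ge2$, then $-CML'\le L''\le L'/\theta$ on $(0,2/M]$, with $C$ absolute.

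*Proof.* On $(0,\pi/2]$, the function $L'/\sin\theta=\sum_kka_k^2\cos^{k-1}\theta$ is non-increasing and at least $a_1^2>0$. Hence $L''\le L'/\theta$ there. On $(0,\pi-\delta]$ we have $\partial_\theta\Psi\le C\theta(a+b)^2$, so (3) gives
$$-L''\le C\theta\iint(a+b)^2e^{-\Psi}\,d\sigma(a)\,d\sigma(b).\tag{4}$$
Under the hypothesis of (b), the right side is at most $C\theta M^2L'$. This proves (b).

For (a), assume $\mathbf E\sigma(Z)=0$ and let $Z'$ be an independent copy of $Z$. By Cauchy–Schwarz,
$$1=\tfrac12\mathbf E(\sigma(Z)-\sigma(Z'))^2\le\tfrac12(\sigma(R)-\sigma(-R))^2+2B^2\sqrt{2\mathbf{Pr}[|Z|>R]}.$$
So $d\sigma$ gives mass at least $1$ to $[-R,R]$ for some $R=R(B)$. It follows that $a_1=\mathbf E\sigma'(Z)\gtrsim1$ and, by (3), that $L'\gtrsim1$ on $[\pi/2,\pi-\delta]$. Thus $L'\gtrsim\theta$ throughout.

Since $Ze^{Z^2/3}\in L^{4/3}$, integration by parts and Hölder's inequality give
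$$\int e^{-a^2/6}d\sigma(a)=\tfrac{\sqrt{2\pi}}3\,\mathbf E[Ze^{Z^2/3}\sigma(Z)]\lesssim 1 .$$
As $\Psi\ge(a^2+b^2)/4$, we obtain $\iint(1+a^2+b^2)e^{-\Psi}d\sigma\,d\sigma\lesssim1$. Therefore $L'\lesssim1$, and (4) gives $-L''\lesssim\theta\lesssim L'$. On $[\pi/2,\pi-\delta]$ we have $|\partial_\theta\Psi|\lesssim a^2+b^2$, so $|L''|\lesssim1\lesssim L'/\theta$. ∎

### 3.2 The Average Effect of the Noise

For a steep sigmoid, the derivatives of the noise term can be arbitrarily large at individual points. Their averages do not depend on the steepness.

**Lemma 3.3 (Averaging).** Let $d\ge4$ and $0<s\le1$. Let $f$ be smooth, with $L_f(t)\le\Lambda t$ for all $t\le s$. Let $\eta$ be a square-integrable random variable and put $N(u)=\mathbf E[\eta f(u\cdot x)]$. If a measure $\mu$ of total mass $|\mu|$ satisfies $\mu\le s^{-(d-1)}\nu$, then
$$\int\|\nabla^jN\|\,d\mu\le C(1+|\mu|)\,\|\eta\|_2\,\sqrt\Lambda\,s^{1/2-j},\qquad j=1,2,$$
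where $C$ is absolute.

*Proof.* By scaling $\mu$ down we may assume $|\mu|\le1$. By conditioning we may assume that $\eta$ is a function of $x$.

Choose measurably a unit tangent vector $e(u)$ attaining $\|\nabla^jN(u)\|$, and let $u_t=u\cos t+e(u)\sin t$. With a suitable sign, the function $D_u=\pm\partial_t^jf(u_t\cdot x)|_{t=0}$ satisfies $\|\nabla^jN(u)\|=\mathbf E[\eta D_u]$. Hence
$$\Big(\int\|\nabla^jN\|\,d\mu\Big)^2\le\|\eta\|_2^2\iint\mathbf E[D_uD_v]\,d\mu(u)\,d\mu(v),\tag{5}$$
where $\mathbf E[D_uD_v]=\pm\sum_ka_k^2\,\partial_t^j\partial_{t'}^j(u_t\cdot v_{t'})^k|_{t=t'=0}$.

Put $\alpha=\sin\theta(u,v)$. At zero, the first derivatives of $u_t\cdot v_{t'}$ have absolute value at most $\alpha$, and all its derivatives have absolute value at most $1$. The chain rule gives one term for each partition of the $2j$ differentiations into $m\le k$ blocks. Such a partition has at least $2(m-j)$ singletons. Its term is therefore at most
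$$k^m(1-\alpha^2)^{(k-m)/2}\alpha^{2(m-j)_+}\lesssim k^je^{-k\alpha^2/4}.$$
With $\bar\alpha=\min(\alpha,s)$, inequality (2) gives
$$|\mathbf E[D_uD_v]|\lesssim\sum_ka_k^2k^je^{-k\alpha^2/4}\lesssim\bar\alpha^{-2j}L_f(\bar\alpha)\le\Lambda\bar\alpha^{1-2j}.\tag{6}$$
By (1), $\mu\{v:\alpha\le t\}\le(t/s)^{d-1}$. If $d>2j$, then
$$\int\bar\alpha^{1-2j}d\mu(v)\le s^{1-2j}+(2j-1)\int_0^st^{-2j}(t/s)^{d-1}dt\le4s^{1-2j}.$$
Together with (5), this proves the lemma except when $d=4$ and $j=2$.

**The critical case $d=4$, $j=2$.** Split $N=N_{\rm lo}+N_{\rm hi}$ according to the Hermite degrees $k\le s^{-2}$ and $k>s^{-2}$ of $f$. The first inequality of (6) at $u=v$, followed by (2), gives the pointwise bound
$$\|\nabla^2N_{\rm lo}\|^2\lesssim\|\eta\|_2^2\sum_{k\le s^{-2}}k^2a_k^2\lesssim\|\eta\|_2^2\,\Lambda s^{-3}.$$
For the other part, Cauchy–Schwarz and Bochner's inequality on the sphere give
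$$\int\|\nabla^2N_{\rm hi}\|\,d\mu\le s^{-3/2}\|\Delta N_{\rm hi}\|_{L^2(\nu)}.$$

Let $T\eta=N_{\rm hi}$. The operator $TT^*$ on $L^2(\nu)$ has kernel $\sum_{k>s^{-2}}a_k^2(u\cdot v)^k$. By the Funk–Hecke formula and integration by parts, the eigenvalue of $(u\cdot v)^k$ on harmonics of degree $\ell$ is
$$\frac2{\pi(\ell+1)}\int_0^\pi\cos^k\phi\,\sin\phi\,\sin((\ell+1)\phi)\,d\phi=\frac2{k+1}\mathbf{Pr}[W_{k+1}=\ell+1]\lesssim k^{-3/2}e^{-c\ell^2/k},$$
where $W$ is a simple random walk.

By (2), $\sum_{n<k\le2n}a_k^2\lesssim\Lambda n^{-1/2}$ for $n\ge s^{-2}$. Summing over $n=2^is^{-2}$, $i\ge0$, we find that the eigenvalues $\lambda_\ell$ of $TT^*$ satisfy
$$\ell^2(\ell+2)^2\lambda_\ell\lesssim\Lambda\sum_n(\ell^2/n)^2e^{-c\ell^2/n}\lesssim\Lambda .$$
Thus $\|\Delta T\|^2\lesssim\Lambda$, which completes the proof. ∎

## 4 Optimizing the $L_2^2$-Loss from a Random Start

Write $w=e^zu$ with $\|u\|=1$. After multiplying its speed by $\|w\|^2$, the free flow becomes
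$$\dot z=-\partial_zF,\qquad\dot u=-\nabla F,\tag{7}$$
where $\nabla$ acts on $u$. The spherical flow is the case in which $F$ does not depend on $z$. The following proposition covers both.

**Proposition 4.1 (Most Trajectories Avoid the Traps).** For $A\ge1$ and $\delta\in(0,1)$, there is $K_0=K_0(A,\delta)$ with the following property.

Let $d\ge4$ and $0<\theta_*<\bar\theta\le\pi-1/A$. Let $J$ be an interval of length $1$, and $J^+$ its $1$-neighborhood. Suppose that
$$F(z,u)=S(z,\theta)-N(z,u),\qquad N(z,u)=\mathbf E[\eta f_z(u\cdot x)],\qquad\|\eta\|_2^2\le2\epsilon,$$
where each $f_z$ is smooth and $F,N$ are $C^2$. Suppose that a positive $C^1$ function $g(\theta)$ satisfies the following for $z\in J^+$ and $\theta\in[\theta_*,\bar\theta]$:

1. $\partial_\theta S\ge g$, $\ |g'|\le Ag/\theta$, and $g(\phi)\le Ag(\theta)$ for $\phi\in[\theta_*,\theta]$.
2. $L_{f_z}(t)\le Ag(\theta)t$ for all $t\le\theta$.
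3. $|\partial_zF|\le g/(100A)$, and $|\partial_z^2F|,\ \|\partial_z\nabla F\|,\ \|\partial_z\nabla N\|\le Ag$.
4. $\theta_*g(\theta_*)\ge K_0\epsilon$.

Start (7) uniformly in $J\times\{\theta\le\bar\theta\}$. With probability at least $1-\delta^{d-1}$, the flow reaches $\{\theta\le\theta_*\}$, and until then $\|\nabla N\|\le g/2$ and $\int\|\nabla^2N\|\,dt\le1$.

*Proof.* Constants depend only on $A$ and $\delta$. A trajectory with initial angle $\theta_0\le\theta_*$ succeeds at once. For the others, define
$$q=\frac{\|\nabla N\|}g,\qquad\chi=\frac{2\|\nabla^2N\|}g+\frac{Aq}\theta .$$

**Step 1: A stopping rule.** While $q\le1/2$, we have $V:=\partial_\theta F=-\dot\theta\ge g/2$, so the trajectory can be parametrized by $\theta$. Moreover,
$$\|du/d\theta\|\le2,\qquad|dz/d\theta|\le1/(50A),\qquad|dq/d\theta|\le\chi+1/50 .$$
In particular, $z$ stays in $J^+$. Put
$$Q(\theta)=q(\theta_0)+\int_\theta^{\theta_0}\chi\,d\phi .$$
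Stop the trajectory, and declare *failure*, as soon as $Q\ge1/4$. Before that time, $q\le1/4+\pi/50<1/2$, so the parametrization remains valid by continuity. A trajectory that does not fail satisfies all the conclusions.

Suppose, for a contradiction, that the failure event $\mathcal F$ has probability greater than $\delta^{d-1}$.

**Step 2: Trajectories stay spread out until they are stopped.** As a function of $\theta$, the pair $(z,\omega)$ follows the $C^1$ field $X=V^{-1}(\partial_zF,\,-\sin^{-2}\theta\,\nabla_\omega N)$. Its divergence with respect to $dz\,d\omega$ is
$$\operatorname{div}X=\frac{\partial_z^2F}V-\frac{\partial_zF\,\partial_zV}{V^2}-\frac{\Delta_\omega N}{V\sin^2\theta}-\frac{\nabla_\omega N\cdot\nabla_\omega\partial_\theta N}{V^2\sin^2\theta}.$$
The expressions for the gradient and Hessian in polar coordinates give $\|\nabla_\omega N\|/\sin\theta\le\|\nabla N\|$ and
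$$\frac{|\Delta_\omega N|}{d\,\sin^2\theta},\ \ \frac{\|\nabla_\omega\partial_\theta N\|}{\sin\theta}\ \le\ \|\nabla^2N\|+|\cot\theta|\,\|\nabla N\|.$$
Hence $|\operatorname{div}X|\lesssim1+d\chi$.

Fix $\theta_0$ and $\theta$. On trajectories not yet stopped, the map $(z_0,\omega_0)\mapsto(z(\theta),\omega(\theta))$ is injective. By Liouville's formula and the bound $Q\le1/4$, its Jacobian is at least $e^{-Cd}$. Given $\theta_0$, the pair $(z_0,\omega_0)$ has density at most $1$. Averaging over $\theta_0$ and dividing by $\mathbf{Pr}[\mathcal F]$, we obtain, for every measurable $U$,
$$\mathbf{Pr}\big[\text{angle }\theta\text{ is reached before stopping, with }(z,\omega)\in U\ \big|\ \mathcal F\big]\le C^{d-1}\int_Udz\,d\omega .\tag{8}$$

**Step 3: Spread-out trajectories accumulate little noise.** Fix $t=2^i\theta_*<\bar\theta$ and $I=[t,\min(2t,\bar\theta)]$. Conditionally on $\mathcal F$, define two measures on pairs $(z,u)$. Let $\mu_0$ be the law of the starting point, restricted to $\theta_0\in I$. Let $\mu_1$ be the integral of the laws in (8) against $d\theta/t$ over $I$.

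Both measures have mass at most $1$. Both have density at most $(C/t)^{d-1}$ with respect to $dz\,d\nu$. For $\mu_0$, this follows from $\nu\{\theta\le\bar\theta\}\ge(t/\pi)^{d-1}$. For $\mu_1$, it follows from (8) and the bound $\sin\theta\gtrsim t$ on $I$.

Apply Lemma 3.3 to each $z$-slice with $s=t/C$ and $\Lambda=Ag(t)$, and integrate over $J^+$. For either measure,
$$\int\|\nabla^jN\|\,d\mu\lesssim\sqrt{\epsilon g(t)}\;t^{1/2-j}.$$
Since $g\ge g(t)/A$ on $I$, this shell contributes at most
$$\int q\,d\mu_0+t\int\chi\,d\mu_1\lesssim\sqrt{\frac\epsilon{t\,g(t)}}\lesssim\frac{2^{-i/2}}{\sqrt{K_0}}$$
to the conditional expectation of $Q$ at the stopping time. Summing over $i\ge0$ gives $1/4\le C/\sqrt{K_0}$, which is false for large $K_0$. ∎

### 4.1 Sigmoidal Activations

**Theorem 4.2 (Free Flow).** For every sigmoidal $\sigma$ and $\delta\in(0,1)$, there is $K=K(\sigma,\delta)$ such that the following holds. Let $d\ge4$, $x\sim\mathcal N(0,I_d)$, $y\in\{\pm1\}$ and $s_0>0$. With probability at least $1-\delta^{d-1}$ over $w_0\sim\mathcal N(0,s_0^2I_d)$, the free flow satisfies
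$$\lim_{t\to\infty}F(w_t)\le K\,\mathrm{opt}.$$

*Proof.* We have $|\sigma(w\cdot x)-y|\ge1-|\sigma(0)|>0$ whenever $y\,w\cdot x\le0$. So there is a unit $u^*$ for which $\eta=y-\mathrm{sign}(u^*\cdot x)$ satisfies $\|\eta\|_2^2\lesssim\mathrm{opt}$.

Fix $\epsilon>\|\eta\|_2^2/2$. It suffices to show that the flow reaches loss $O(\epsilon)$ with the stated probability, because $F$ decreases along the flow and we can let $\epsilon\downarrow\|\eta\|_2^2/2$. Since $F\le2$, we may assume that $\epsilon$ is small in terms of $\sigma$ and $\delta$.

Write $r=e^z=\|w\|$ and $f_z=\sigma_r$. Then $F=S(z,\theta)-N$, with $N$ as in Proposition 4.1. By (3), there is $g_0=g_0(\sigma)>0$ such that
$$\partial_\theta S=\frac1\pi\int e^{-a^2/(2r^2\sin^2\theta)}\sigma'(a)\,da\ge g_0\qquad\text{whenever }r\sin\theta\ge1.\tag{9}$$
Put $a=w\cdot x$, and let $x^\perp$ be the component of $x$ orthogonal to $w$. Then
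$$\partial_zF=\mathbf E[(\sigma(a)-y)a\sigma'(a)],\quad\nabla F=r\,\mathbf E[(\sigma(a)-y)\sigma'(a)x^\perp],\quad\nabla N=r\,\mathbf E[\eta\,\sigma'(a)x^\perp].$$
The variable $a$ is independent of $x^\perp$, has density at most $1/r$, and satisfies $\partial_za=a$. The decay of $\sigma',\sigma''$ and the bound $|y|\le1$ therefore give
$$|\partial_zF|+|\partial_z^2F|\lesssim1/r,\qquad\|\partial_z\nabla F\|+\|\partial_z\nabla N\|\lesssim1,\qquad\|\nabla N\|\lesssim\sqrt{\epsilon r}.\tag{10}$$
Comparing $\sigma(w\cdot x)$ with $\mathrm{sign}(w\cdot x)$ and $\mathrm{sign}(u^*\cdot x)$ gives
$$F(w)\lesssim\epsilon+\theta+1/r.\tag{11}$$
Let $R=c_1/\epsilon$, where $c_1=c_1(\sigma)$ is sufficiently small.

**Case 1: $\|w_0\|\le R/4$.** This case is deterministic and uses the perceptron potential. In the original time variable,
$$\tfrac d{dt}\,w\cdot u^*=\mathbf E\big[|\mathrm{sign}(u^*\cdot x)-\sigma(a)|\,\sigma'(a)\,|u^*\cdot x|\big]+\mathbf E[\eta\,\sigma'(a)\,u^*\cdot x].$$
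Let $\bar r=\max(r,1)$. Restricting to $|a|\le1/2$ shows that the first term is $\gtrsim\bar r^{-1}(\sin\theta+1/\bar r)$. By Cauchy–Schwarz, the second has absolute value $\lesssim\sqrt{\epsilon/\bar r}\,(\sin\theta+1/\bar r)$.

So $w\cdot u^*$ increases at a rate bounded below while $r\le R$, and the flow reaches radius $R$. Consider the final stretch before this first happens, during which $R/2\le r\le R$. On it, $w\cdot u^*\ge-R/4$, so $\theta\le2\pi/3$.

In the time variable of (7), this stretch lasts $\gtrsim R$, by (10). During it, (9) and (10) give $\dot\theta\le-g_0/2$ whenever $\theta\ge4/R$. Since $R$ is large, it ends with $\theta\le4/R$. By (11), the loss is then $O(\epsilon)$.

**Case 2: $\|w_0\|>R/4$.** Partition $[\log(R/4),\infty)$ into unit intervals $J$. On each one, apply Proposition 4.1 with $g=g_0$, $\bar\theta=\pi-\delta$ and $\theta_*=K_1\epsilon$.

First choose $A$ so that $A\ge1/\delta$, condition 2 holds (recall $L_{f_z}'\le2/\pi$), and the last three bounds of condition 3 follow from (10). Next choose $K_1\ge\max(K_0/g_0,\,20/c_1)$. For small $\epsilon$, we have $r\sin\theta\ge1$ and $|\partial_zF|\le g_0/(100A)$ throughout the region. All four conditions hold, and by (11) every successful trajectory reaches loss $O(\epsilon)$.

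The density of $\log\|w_0\|$ is unimodal and at most $\sqrt d$, for every $s_0$. Its suprema over the intervals $J$ therefore sum to at most $1+2\sqrt d$. The direction of $w_0$ is uniform and independent of its norm, and $\mathbf{Pr}[\theta_0>\pi-\delta]\le\delta^{d-1}$ by (1). The total failure probability is at most $(2+2\sqrt d)\delta^{d-1}\le(2\delta)^{d-1}$. Replacing $\delta$ by $\delta/2$ completes the proof. ∎

### 4.2 Monotone Activations

**Theorem 4.3 (Spherical Flow).** Let $d\ge4$, $x\sim\mathcal N(0,I_d)$, $\mathbf Ey^2<\infty$ and $\delta\in(0,1)$. In each of the following settings, the spherical flow satisfies $\lim_tF(u_t)\le K\,\mathrm{opt}_{\mathbb S}$ with probability at least $1-\delta^{d-1}$.

(a) The activation is $B$-balanced and $u_0\sim\nu$. Here $K=K(B,\delta)$.

(b) The activation is smooth and non-decreasing, and $\sigma'$ vanishes outside $[-M,M]$, where $M\ge2$. The start is uniform in any cap of angular radius $1/M$ that contains a minimizer. Here $K=K(\delta)$.

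*Proof.* We may assume that $\sigma$ is non-constant. Scaling $\sigma$ and $y$ together only changes the speed of the flow, so take $\mathbf{Var}[\sigma(Z)]=1$. Let $u^*$ be a minimizer, lying in the given cap in case (b). Put $\eta=y-\sigma(u^*\cdot x)$ and $L=L_\sigma$, and fix $\epsilon>\mathrm{opt}_{\mathbb S}$. Then
$$F(u)=L(\theta)-\mathbf E[\eta\,\sigma(u\cdot x)]+\text{const},\qquad F(u)\le2L(\theta)+2\epsilon .$$

Take $g=L'$ and $f_z=\sigma$, with $\bar\theta=\pi-\delta$ in (a) and $\bar\theta=2/M$ in (b). Integrating the lower bound on $L''/L'$ from Lemma 3.2 gives $L'(\phi)\le AL'(\theta)$ for $0<\phi\le\theta\le\bar\theta$. Here $A=A(B,\delta)$ in (a), and $A$ is absolute in (b). Conditions 1 and 2 of Proposition 4.1 follow, and condition 3 is trivial.

If $L(\bar\theta)\le AK_0\epsilon$, every point with $\theta\le\bar\theta$ already has loss $O(\epsilon)$. Otherwise define $\theta_*$ by $L(\theta_*)=AK_0\epsilon$. Then $\theta_*L'(\theta_*)\ge K_0\epsilon$, so the proposition applies. Every successful trajectory reaches loss at most $(2AK_0+2)\epsilon$.

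In (a), the event $\theta_0>\bar\theta$ adds at most $\delta^{d-1}$ to the failure probability. In (b), the initial law has density at most $2^{d-1}$ relative to the uniform law on $\{\theta\le2/M\}$, by (1). Replace $\delta$ by $\delta/2$ and let $\epsilon\downarrow\mathrm{opt}_{\mathbb S}$. ∎

Proposition 4.1 also bounds the integral of the noise Hessian along successful trajectories. This makes them stable under discretization and sampling.

**Algorithm 1 (Projected SGD).** Draw $v_0\sim\nu$. For $i=0,\dots,n-1$, draw a fresh example $(x,y)$ and set
$$G_i=(\sigma(v_i\cdot x)-y)\,\sigma'(v_i\cdot x)\,(I-v_iv_i^\top)x,\qquad v_{i+1}=\frac{v_i-hG_i}{\|v_i-hG_i\|}.$$

**Corollary 4.4 (Polynomial Time).** In the setting of Theorem 4.3(a), let $\mathbf{Var}[\sigma(Z)]=1$. Let $M\ge2$ bound $|\sigma(0)|$, $\|y\|_4$ and the first three derivatives of $\sigma$. For $\epsilon,\beta\in(0,1/2)$, there are $h$ and $n$ with $1/h,\,n\le C(B,\delta)\,(dM/(\epsilon\beta))^{O(1)}$ such that
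$$F(v_n)\le K(B,\delta)\,(\mathrm{opt}_{\mathbb S}+\epsilon)$$
with probability at least $1-\delta^{d-1}-\beta$. Neither $h$ nor $n$ depends on $\mathrm{opt}_{\mathbb S}$.

The proof is in Appendix B.

## Appendix A Omitted Proofs from Section 3

Throughout this appendix, $\sigma=\tanh$, $x$ has either marginal from Proposition 3.1, and $\Phi$ is the standard normal distribution function. Put $F^\infty(u)=\frac12\mathbf E(\mathrm{sign}(u\cdot x)-y)^2$.

### A.1 Traps and the Large-Radius Limit

**Lemma A.1 (Trap).** Let $u_+=e_1+\tau e_2$ with $\tau\in[0,1]$, and let $\Delta\in(0,1]$. Suppose that $|y|\le1$, and that $y=\mathrm{sign}(u_+\cdot x)$ whenever $|u_+\cdot x|<\Delta\min(1,|x_2|)$. For $w=w_1(u_++v)$ with $w_1>0$ and $v\perp e_1$, put $\beta=\|v\|+1/w_1$. There is an absolute $c_*\in(0,1)$ such that
$$c_*\beta\le F(w)-F^\infty(u_+)\le\beta/c_*\qquad\text{whenever }\beta\le c_*\Delta .$$
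Consequently, a flow that enters $\{\beta\le c_*^3\Delta/2\}$ never reaches $\beta=c_*\Delta$, and has $F\ge F^\infty(u_+)$ at all times.

*Proof.* With $s=\mathrm{sign}(u_+\cdot x)$,
$$F(w)-F^\infty(u_+)=\tfrac12\mathbf E(\sigma(w\cdot x)-s)^2+\mathbf E[(\sigma(w\cdot x)-s)(s-y)].$$
Condition on $x_2,\dots,x_d$, so that $t=u_+\cdot x\sim\mathcal N(\tau x_2,1)$. The difference $|\sigma(w\cdot x)-s|$ is at most $2e^{-2w_1(|t|-|v\cdot x|)_+}$. It is at least $1-\tanh1$ on an interval of length $|v\cdot x|+1/w_1$ with endpoint $0$. Hence the first term is $\asymp\beta$.

Let $\hat v$ be the direction of $v$, chosen arbitrarily if $v=0$. After rescaling $t$ by $\beta$, the second term has absolute value at most
$$C\beta\;\mathbf E\int_{\Delta\min(1,|x_2|)/\beta}^\infty e^{-2(t-|\hat v\cdot x|)_+}\,dt .$$
This expectation tends to $0$ as $\beta/\Delta\to0$, uniformly in $\hat v$, because $\mathbf E(\hat v\cdot x)^2=1$. The final assertion holds because $F$ decreases along the flow. ∎

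Now suppose that $y=y(x)$ is bounded by $1$ and continuous off finitely many hyperplanes. As $r\to\infty$, the function $F(ru)$ converges to $F^\infty(u)$ uniformly on the sphere. The convergence is in $C^1$ on compact sets that avoid the normals of these hyperplanes. Indeed, if $\gamma$ is the density of $x$, then
$$\nabla_uF(ru)=\int\sigma'(t)\int_{u\cdot x=t/r}(\sigma(t)-y)\,x^\perp\gamma(x)\,dx\,dt,$$
and the hyperplane integrals are bounded and continuous in $(u,t/r)$ on such sets. Also $|\dot r|=r|\partial_zF|\lesssim1$ in (7). Since $F$ is bounded, we obtain the following.

**Fact A.2 (Exit).** If $\nabla F^\infty\ne0$ on such a compact set, then for all large initial radii the flow (7) leaves the set in bounded time, while its radius changes by a bounded amount. The same holds when the radius is held fixed.

### A.2 Proof of Proposition 3.1

**Item 1.** Rotate so that $u_0=e_1$. Let $y=\mathrm{sign}(x_1)$ if $|x_1|<\epsilon/2$, and $y=-\mathrm{sign}(x_1)$ otherwise. Then $\mathrm{opt}\le\epsilon$ and $F^\infty(e_1)\gtrsim1$. Apply Lemma A.1 with $\tau=0$.

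**Item 2.** Let $y=\mathrm{sign}(x_1)$ if $|x_1|<\epsilon$, and $y=\tanh x_1$ otherwise. Then $F(e_1)\le\epsilon$ and $F^\infty(e_1)\gtrsim1$. With $\theta=\theta(u,e_1)$,
$$F^\infty(u)=\text{const}-\mathbf E\big[|y|\,(2\Phi(|x_1|\cot\theta)-1)\big],$$
which has positive derivative on $(0,\pi)$. By Fact A.2 and the monotonicity of the loss, each fixed $u_0\ne-e_1$ leads into the trap at $e_1$ once $r$ is large.

**Item 3.** Take $u^*=e_1$ and define
$$\Gamma_r(x)=\mathbf E_\omega\big[\partial_\theta\,\sigma_r(u\cdot x)\big]_{\theta=\theta_1},\qquad y=\sigma_r(x_1)+\Gamma_r(x)/\|\Gamma_r\|_2^2 .$$
By symmetry, $\partial_\theta N$ is constant on $\{\theta=\theta_1\}$. It therefore equals its average, which is $1$. Since $L_{\sigma_r}'\le2/\pi$, we have $\dot\theta>0$ on this set, and no trajectory enters the cap.

Outside the cap, $F\ge L_{\sigma_r}(\theta_1)/2-F(e_1)$. Here $L_{\sigma_r}(\theta_1)\to2\theta_1/\pi$ and $F(e_1)=1/(2\|\Gamma_r\|_2^2)$. It remains to show that $\|\Gamma_r\|_2\to\infty$.

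For $d=2$, $\Gamma_r$ is the average of two functions with squared norms $\asymp r$ and bounded inner product.

For $d=3$, put $\rho^2=x_2^2+x_3^2$. Then $u\cdot x=x_1\cos\theta_1+\rho\sin\theta_1\cos\phi$ with $\phi$ uniform, and $\partial_\theta(u\cdot x)=-x_1/\sin\theta_1$ where $u\cdot x=0$. Since $\sigma_r'$ tends to twice the point mass at $0$,
$$\Gamma_r(x)\to\frac{-2x_1}{\pi\sin\theta_1\sqrt{\rho^2\sin^2\theta_1-x_1^2\cos^2\theta_1}}$$
wherever the radicand is positive. This limit is not square-integrable near the boundary of that cone. Fatou's lemma gives $\|\Gamma_r\|_2\to\infty$.

**Item 4.** We show that the noiseless trajectories enter a funnel whose width at distance $\tau$ from the target is $O(\tau^{3/2})$. One trap of that size then blocks the funnel. Constants may depend on $d$.

*The noiseless flow.* Write $u=(a,b,u')$ and $\rho=\|u'\|$. Represent $x_2=\sqrt\xi\,Z$, where $\xi$ is exponential with mean $1$. For the labels $\mathrm{sign}(x_1)$ and $a,b>0$, the classification error is
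$$\mathcal E_0(u)=\tfrac1\pi\mathbf E\arctan(q/a),\qquad q=\sqrt{\xi b^2+\rho^2}.$$
This is homogeneous of degree zero, so its Euclidean and spherical gradients agree. With $\psi=a/(\pi q(a^2+q^2))$, we have $\partial_b\mathcal E_0=b\,\mathbf E[\xi\psi]$ and $\partial_\rho\mathcal E_0=\rho\,\mathbf E\psi$.

Both $1/q$ and $1/(a^2+q^2)$ decrease in $\xi$. Chebyshev's correlation inequality gives
$$\frac{\mathbf E\psi}{\mathbf E[\xi\psi]}\ge\frac{\mathbf E[1/q]}{\mathbf E[\xi/q]}=:\kappa(\rho/b)>1 .$$
The function $\kappa$ is continuous on $[0,\infty)$, and $\kappa(0)=\mathbf E\xi^{-1/2}/\mathbf E\xi^{1/2}=2$.

*The noise.* For $0<\Delta<\tau$, flip the labels on the wedge $H=\{\tau-\Delta<-x_1/x_2<\tau\}$. Let $\mathcal E=F^\infty/2$ be the new classification error. We have $\mathbf{Pr}[H]<\Delta/2$, and Lemma A.1 applies at $u_+=e_1+\tau e_2$.

If $a>0$ and $b\ge\tau a$, the new label on $H$ is $\mathrm{sign}(x_2)=\mathrm{sign}(ax_1+bx_2)$. For $\rho>0$, it follows that
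$$\mathcal E-\mathcal E_0=\mathbf E\big[\mathbf 1_H\big(1-2\Phi(|ax_1+bx_2|/\rho)\big)\big].$$
This is non-increasing in $b$ and non-decreasing in $\rho$. Along the field $-\nabla\mathcal E$ in this region, we conclude that
$$\tfrac d{dt}\log(\rho/b^p)\le-\mathbf E\psi+p\,\mathbf E[\xi\psi]<0\qquad\text{whenever }0<p<\kappa(\rho/b).\tag{12}$$

*The funnel.* Choose $a_0>0$ and $C_1$ so that $U_0=\{a\ge a_0,\ b>0,\ \rho<C_1b^{3/2}\}$ has measure greater than $1/5$. This is possible because $\nu\{a,b>0\}=1/4$.

The function $\mathcal E_0$ is continuous on the sphere, and is below $1/2$ exactly when $a>0$. Hence there is $a_1>0$ such that, for small $\Delta$ and while $r$ is large, trajectories from $U_0$ keep $a>a_1$.

Fix $p\in(1,3/2)$ with $p<\min_{[0,C_1]}\kappa$. For a large $C_2\ge C_1$, let
$$U=\{a\ge a_1,\ b\ge\tau a,\ \rho\le\min(C_1b^p,\,C_2b^{3/2})\}.$$
Where the first bound on $\rho$ is tight, $\rho/b\le C_1$. Where the second is tight, $b\le(C_1/C_2)^{1/(3/2-p)}$. For large $C_2$, the ratio $\rho/b\le C_1b^{p-1}$ is then small enough that $\kappa(\rho/b)>3/2$.

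By (12), the limiting field points strictly into $U$ along both walls. By $C^1$ convergence, so does the actual field for large $r$. Thus trajectories from $U_0\cap U$ can leave $U$ only through the face $b=\tau a$. For small $\tau$, the set $U_0\cap U$ has measure at least $1/5$.

*The trap.* On that face, $\|u/a-u_+\|\le C_2\tau^{3/2}$. Set $\Delta=8C_2\tau^{3/2}/c_*^3$, and remove from $U$ the open set $\{\|u/a-u_+\|<c_*^3\Delta/4\}$, which contains the face.

The remaining compact set contains no normal to a label discontinuity, and $\nabla\mathcal E\ne0$ on it. Indeed, $\partial_\rho\mathcal E>0$ when $\rho>0$. Along the arc $\rho=0$, the difference $\mathcal E-\mathcal E_0$ is constant and $\mathcal E_0$ has nonzero derivative.

By Fact A.2, trajectories from $U_0\cap U$ enter the removed set while $r$ is still large, and so enter the trap of Lemma A.1. Their loss is always at least
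$$F^\infty(u_+)=2\mathbf{Pr}[0<-x_1/x_2<\tau-\Delta]\gtrsim\tau\asymp\Delta^{2/3}.$$
On the other hand, $F(re_1)\to2\mathbf{Pr}[H]<\Delta$. Choose $\tau$ so that $\Delta=\epsilon$. ∎

## Appendix B Omitted Proofs from Section 4

**Proof of Corollary 4.4.** Constants depend on $B$ and $\delta$. Run the proof of Theorem 4.3(a) with $\mathrm{opt}_{\mathbb S}+\epsilon$ in place of $\epsilon$, and condition on a successful start $u_0=v_0$. Let $T$ be the time at which the flow reaches $\theta_*$, with $T=0$ if the start already has the required loss.

Before time $T$, we have $-\dot\theta\ge L'/2\gtrsim\theta$. Also $\theta_*\gtrsim\epsilon$, because $L'\lesssim1$. Therefore
$$T\le T_0:=C\log(1/\epsilon),\qquad\int_0^TL'\,dt\le2\pi .$$
Take $n=\lceil T_0/h\rceil$.

Extend the loss by $\bar F(w)=F(w/\|w\|)$. There is $P=(dM)^{O(1)}$ that bounds the first three derivatives of $\bar F$ on $\{\|w\|\ge1/2\}$ and satisfies $\mathbf E[\|G_i\|^2\mid v_i]\le P^2$.

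Let $\lambda(t)$ be the negative part of the least eigenvalue of the Euclidean Hessian of $\bar F$ at $u_t$. That Hessian equals the spherical Hessian minus $u\nabla F^\top+\nabla F\,u^\top$. The spherical Hessian of $L(\theta)$ has eigenvalues $L''$ and $L'\cot\theta$. Both are at least $-CL'$ on $(0,\pi-\delta]$, by Lemma 3.2. Proposition 4.1 now gives
$$\int_0^T\lambda\,dt\le\int_0^T\big(CL'+\|\nabla^2N\|\big)\,dt\lesssim1 .$$
Moreover, $\lambda$ is $P^2$-Lipschitz in $t$.

Put $E_i=\|v_i-u_{ih}\|^2$ and $\zeta=\epsilon/(PT_0)$, and take $h\le1/(P^2T_0)$. Since $G_i\perp v_i$, the normalization step is the projection onto the unit ball. It does not increase the distance to $u_{(i+1)h}$. Taylor's theorem gives, while $E_i\le\zeta^2$,
$$\mathbf E[E_{i+1}\mid v_i]\le\big(1+2h\lambda(ih)+2hP\zeta\big)E_i+Ch^2P^2 .$$
The product of the multiplicative factors up to $m=\lfloor T/h\rfloor$ is $O(1)$. Stop the process when $E_i$ first exceeds $\zeta^2$. By Markov's inequality, this happens by step $m$ with probability at most $ChP^2T_0/\zeta^2$. Otherwise,
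$$F(v_m)\le F(u_T)+\epsilon+hP^2 .$$

For the remaining steps, smoothness of $\bar F$ gives
$$F(v_n)-F(v_m)\le-h\sum_{i=m}^{n-1}\nabla F(v_i)\cdot\big(G_i-\nabla F(v_i)\big)+\frac{Ph^2}2\sum_{i=m}^{n-1}\|G_i\|^2 .$$
The first sum is a martingale, so the right side has expected absolute value $O(P^2\sqrt{hT_0}+P^3hT_0)$. Choose $h=c\,\epsilon^2\beta^2/(P^4T_0^3)$. Markov's inequality then shows that $F(v_n)\le F(u_T)+3\epsilon$ with conditional probability at least $1-\beta$. ∎
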